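# Complete Markets and Complete Experiments: Volatility Smiles and Unbiased Estimators of Zero

Claude

*Autonomous unpublished manuscript*

**Summary**

The value of a fund with deterministic, time dependent portfolio weights is a likelihood process, and the associated measures form a regression experiment. This paper asks whether a market is complete exactly when this experiment is statistically complete, as Janssen and Tietje showed for one period. The equivalence extends to finitely many trading dates, but it fails for diffusion models.

Consider one asset whose local variance has bounded logarithmic derivatives and grows at most linearly in the log price $y$. If it grows in both wings at least like $(\log|y|)^{1+\delta}$, then the market is complete and the experiment is not. An explicit unbiased estimator of zero with moments of all orders is obtained from Tychonoff's null solution of the heat equation. If the local variance is also independent of time, then European puts and calls, apart from a nowhere dense set of strikes, cannot be approximated in any $L_p$, $p>1$, by funds and iterated Itô integrals of the return.

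For two assets we construct smooth, time dependent local volatilities arbitrarily close to constants for which even bounded completeness fails. This complete market has an equivalent measure that prices all funds correctly and is not a martingale measure.

**Résumé**

Les fonds à pondérations déterministes définissent une expérience statistique. Pour un nombre fini de dates, elle est complète si et seulement si le marché est complet. Cette équivalence est fausse en temps continu. Sous des hypothèses de régularité et de croissance sur les deux ailes du smile, la solution de Tychonoff fournit un estimateur sans biais de zéro non trivial. Avec deux actifs, la complétude bornée peut faire défaut pour des volatilités locales lisses, dépendant du temps et arbitrairement proches de constantes.

*AMS subject classification:* Primary 62B05, 91G20; Secondary 60G44, 35K05.

## 1 Introduction

This paper compares the notions of completeness used in finance and in statistics. A market is complete if its equivalent martingale measure is unique. An experiment is complete in the sense of Lehmann and Scheffé [16] if it has no nontrivial unbiased estimator of zero.

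Janssen and Tietje [12] represented positive price processes as likelihood processes and proved that the two notions agree for one trading period. For several periods they obtained only a conditional form of statistical completeness. They also identified regression models with deterministic signals as the statistical counterparts of Black–Scholes type models, see also [13].

These observations suggest a candidate for an unconditional equivalence. Let $Q$ be a martingale measure. To each deterministic schedule $h$ of portfolio weights attach the measure $Q_h$ whose $Q$-density is the final value of the fund that follows $h$. For one period this gives the experiment of [12], and for the Black–Scholes model it gives the Gaussian shift. Completeness of $\{Q_h\}$ has a meaning on both sides.

- In finance it implies that dynamic hedging can be replaced, approximately, by a static portfolio of funds whose weights do not react to prices.
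- In statistics it makes unbiased estimators unique when a diffusion is observed with an unknown deterministic signal in its drift.

We summarize the related work. Jacod and Yor [11] identified predictable representation with extremality of the martingale measure. For Brownian motion, completeness of $\{Q_h\}$ for square integrable statistics is equivalent to the chaos expansion of Itô [9]. Such expansions have mainly been studied for martingales with deterministic predictable bracket, see Émery [4] and Di Tella and Engelbert [3]. In that class Émery [5] separated predictable from chaotic representation. The separation requires jumps, since a continuous martingale with deterministic bracket is Gaussian. Vostrikova and Yor [22] discuss exponentials of deterministic integrands for Ocone martingales, where predictable representation already forces the Gaussian case.

For general continuous martingales, Cont and Khaledian [2] recently developed a stochastic Taylor expansion and showed that it may diverge. Divergence of one expansion does not exclude other approximations. Universal approximation results for Itô signatures, such as that of Harang, Benth and Straum [7], enlarge the linear span of the iterated integrals. To our knowledge it was not known whether this span, or that of the funds, must be dense in a complete diffusion market. The answer is negative, for two different reasons.

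- A volatility smile with sufficiently growing wings destroys statistical completeness, however remote the wings are (Theorem 3.1). In time homogeneous models the defect is visible in ordinary puts and calls (Theorem 4.1).
- Bounded completeness can fail arbitrarily close to the Black–Scholes model. This happens for one asset with path dependent volatility and for two assets with smooth, time dependent local volatility (Theorem 5.1).

Several classical ideas enter the proofs. The link between unbiased estimation and the heat equation goes back to Kolmogorov [14], and incompleteness caused by a random amount of information to Lehmann and Stein [17]. We use the null solutions of Tychonoff [21] and Täcklind [20] and the logarithmic convexity method of Agmon and Nirenberg [1]. The accumulating time intervals of section 5 resemble those in counterexamples to unique continuation, see Pliś [18].

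Section 2 introduces the experiment and collects elementary cases in which the equivalence holds. Section 3 treats volatility smiles, section 4 European options, and section 5 bounded volatility. We do not settle the case of one asset with bounded local volatility.

## 2 Funds and regression experiments

Fix a horizon $T<\infty$ and positive discounted price processes $S^1,\dots,S^d$ with a martingale measure $Q$. We use their augmented natural filtration $(\mathcal F_t)$ and assume that $\mathcal F_0$ is trivial and $\mathcal F=\mathcal F_T$. The market is *complete* if $Q$ is the only equivalent local martingale measure. There are two settings.

*(D)* Trading takes place at dates $0=t_0<\dots<t_N=T$. Put $S^0=1$, $\Theta=\{0,\dots,d\}^N$ and
$$V_T^h=\prod_{k=1}^N S^{h_k}_{t_k}\big/S^{h_k}_{t_{k-1}},\qquad h\in\Theta .$$

*(C)* Trading is continuous and $dS^i=S^i\,dX^i$. The return process is $X=\int\sigma\,dB$ for a $d$-dimensional $Q$-Brownian motion $B$. Let $\Theta$ be the set of bounded Borel functions $h:[0,T]\to\mathbb R^d$ and put
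$$V_t^h=\exp\Big(\int_0^t h^\top dX-\frac12\int_0^t|\sigma^\top h|^2\,ds\Big).$$
We require every $V^h$ to be a martingale. This holds in all models below.

In both settings define $dQ_h=V_T^h\,dQ$. We write $E$ and $E_h$ for expectations under $Q$ and $Q_h$. In setting (C), Girsanov's theorem gives the regression model
$$dX_t=\sigma_t\sigma_t^\top h(t)\,dt+\sigma_t\,dB^h_t \tag{2.1}$$
with a $Q_h$-Brownian motion $B^h$.

**Definition 2.1.** The family $\{Q_h:h\in\Theta\}$ is the *regression experiment* of the market. A *null statistic* is an $F\in\bigcap_h L_1(Q_h)$ with $E_hF=0$ for all $h$. The experiment is *complete* if all null statistics vanish almost surely. It is *boundedly complete* if all bounded ones do.

The likelihood ratios include every $S^i_t/S^i_0$. Thus $\mathcal F$ is minimal sufficient, and incompleteness cannot be removed by a sufficiency reduction.

**Theorem 2.2.**

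*(a) If the regression experiment is boundedly complete, then the market is complete.*

*(b) In setting (D), a complete market has a complete regression experiment.*

**Proof:** (a) If the market is incomplete, then $Q$ is not extremal among the local martingale measures, see [11] and Föllmer and Schied [6], section 5.4. Hence some local martingale measure $Q'\ne Q$ has a bounded $Q$-density $G$. The value process of each fund is a local $Q'$-martingale, and it is of class (D) in the sense of Doob because $G$ is bounded. Therefore $E_hG=E_{Q'}V_T^h=1$, and $G-1$ is a nonzero bounded null statistic.

(b) In a complete market $\mathcal F$ is finite up to null sets, and each $\mathcal F_{t_k}$-measurable variable has the form $\sum_{i=0}^dG_iS^i_{t_k}/S^i_{t_{k-1}}$ with $\mathcal F_{t_{k-1}}$-measurable $G_i$, see again [6]. By induction the $V_T^h$ span all random variables. A null statistic is therefore orthogonal to itself. $\square$

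The next lemma follows the usual argument for products of complete experiments, compare Landers and Rogge [15].

**Lemma 2.3.** *In setting (C), suppose that there are dates $0=t_0<\dots<t_N=T$ such that the path of $\sigma$ on $(t_{k-1},t_k]$ is a function of $(X_s)_{s\le t_{k-1}}$. Then the regression experiment is complete.*

**Proof:** Let $\mathcal G_k$ be generated by $(X_s)_{s\le t_k}$. We show by induction that a $\mathcal G_k$-measurable null statistic $F$ vanishes.

If $h$ is supported by $(t_{k-1},t_k]$, then $E[FV_T^h\mid\mathcal G_{k-1}]$ is a null statistic and hence zero. Since $\int|\sigma^\top h|^2ds$ is $\mathcal G_{k-1}$-measurable, we get
$$E\Big[F\exp\Big(\int h^\top dX\Big)\,\Big|\,\mathcal G_{k-1}\Big]=0 ,$$
and the conditional integral converges absolutely.

Apply this to step functions with rational values on a fixed partition. Almost surely the resulting conditional Laplace transform is finite and zero at all rational points, hence everywhere. Thus $F$ has conditional mean zero given $\mathcal G_{k-1}$ and the increments of $X$ over the partition. Refining the partition gives $F=0$. $\square$

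The lemma covers the Black–Scholes model and the continuous Euler scheme for the log prices of any local volatility model.

**Example 2.4 (Affine skew).** Let $d=1$, $Y=\log S$ and $\sigma_t^2=c(y^*-Y_t)^+$ with $c>0$ and $Y_0<y^*$. Then $U=y^*-Y$ is a nonnegative Feller diffusion. The $V^h$ are martingales by the linear growth argument in section 3. For $h\in C^1$ with $h(T)=0$, integration by parts gives
$$\log V_T^h=h(0)U_0+\int_0^T\Big(h'+\frac c2(h-h^2)\Big)U_t\,dt .$$
The Riccati equation $h'+\frac c2(h-h^2)=\sum_{j\le n}\lambda_jt^j$, $h(T)=0$, is solvable for all small $\lambda\in\mathbb R^{n+1}$. By uniqueness of Laplace transforms, a null statistic has conditional mean zero given $\int_0^Tt^jU_t\,dt$, $j\le n$. Letting $n\to\infty$ shows that the experiment is complete.

## 3 Volatility smiles and unbiased estimators of zero

In Example 2.4 the variance grows in one wing only. We now consider one asset whose local variance $a$ grows in both wings. The log price satisfies
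$$dY_t=\sqrt{a(t,Y_t)}\,dB_t-\tfrac12a(t,Y_t)\,dt, \tag{3.1}$$
with an arbitrary deterministic initial value. The assumptions are as follows.

*(A1)* The function $a:[0,T]\times\mathbb R\to(0,\infty)$ is continuously differentiable and, for some constant $C$,
$$|\partial_ta|+|\partial_ya|\le Ca,\qquad a(t,y)\le C(1+|y|).$$

*(A2)* There is a nondecreasing $m:[0,\infty)\to(0,\infty)$ with
$$a(t,y)\ge m(|y|),\qquad \int_1^\infty\frac{dr}{r\,m(r)}<\infty .$$

Equation (3.1) has a unique strong solution, which generates the filtration of $B$. Thus the market is complete.

To see that $V^h$ is a martingale, stop at the exit time $\tau_n$ of $Y$ from $[-n,n]$. Under $V^h_{T\wedge\tau_n}Q$ the coefficients of $Y$ have linear growth, uniformly in $n$. By Gronwall's lemma the probability of $\{\tau_n\le T\}$ under this measure tends to zero, which gives $EV_T^h=1$.

For bounded deterministic kernels $f$ introduce the iterated Itô integrals
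$$J_n(f)=\int_{0<t_1<\dots<t_n\le T}f(t_1,\dots,t_n)\,dX_{t_1}\cdots dX_{t_n},$$
where $J_0$ denotes a constant. They have moments of all orders, by (A1) and the Burkholder inequalities. They include all coordinates of the Itô signature of $(t,X_t)$. Let $\mathcal V$ be the linear span of all $V_T^h$ and all $J_n(f)$.

Our construction uses the observable processes
$$Z_t=\int_0^t\frac{dX_s}{a(s,Y_s)},\qquad A_t=\langle Z\rangle_t=\int_0^t\frac{ds}{a(s,Y_s)}\le\frac T{m(0)} .$$
They satisfy $\langle Z,X\rangle_t=t$. By (2.1),
$$Z_t-\int_0^th(s)\,ds\quad\text{is a $Q_h$-martingale with bracket }A. \tag{3.2}$$

**Theorem 3.1.** *Under (A1) and (A2) the market is complete and its regression experiment is incomplete. There is an infinite dimensional space of null statistics $F$ that have moments of all orders under every $Q_h$ and satisfy $E(FV)=0$ for all $V\in\mathcal V$. One nonzero member is*
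$$F=\sum_{n=0}^\infty\frac{(-2)^n}{(2n)!}\,g^{(n)}(A_T)\,Z_T^{2n}, \tag{3.3}$$
*where $g$ is the function of Lemma 3.4. In particular $\mathcal V\cap L_p(Q)$ is not dense in $L_p(Q)$ for any $p>1$.*

**Remark 3.2.** (a) The integral in (A2) converges for $m(r)=c\,(\log(e+r))^{1+\delta}$, $\delta>0$. Both assumptions hold for the hyperbolic smiles
$$a(y)=\alpha+\beta\big(\rho y+\sqrt{y^2+\gamma^2}\big),\qquad\alpha\ge0,\quad \beta,\gamma>0,\quad |\rho|<1.$$
They also allow $a$ to be constant on an arbitrarily large interval.

(b) By Lemma 2.3, every Euler scheme for (3.1) has a complete regression experiment. Completeness is lost only in the limit.

The series (3.3) is Tychonoff's solution of the heat equation, which grows too fast to be integrable against Brownian motion. In the wings of a smile, however, the clock $A$ slows down. The next lemma shows that $Z^*=\sup_{t\le T}|Z_t|$ then has lighter tails than any Gaussian variable.

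**Lemma 3.3.** *Put $\nu(p)=\min\{\sqrt p,\ m(p^{1/4})\}$. Then $\nu$ is nondecreasing and unbounded, $\sum_n1/(n\nu(n))<\infty$, and*
$$\|Z^*\|^2_{L_p(Q_h)}\le C_h\,\frac p{\nu(p)},\qquad p\ge1. \tag{3.4}$$
*In particular $E_h\exp(c(Z^*)^2)<\infty$ for every $c$.*

**Proof:** The assertions on $\nu$ follow from (A2) by the substitution $r=p^{1/4}$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$. For $R\ge1$ put $\chi_R(y)=\chi(y/R)$ and
$$z_R(t,y)=\int_0^y\frac{\chi_R(x)}{a(t,x)}\,dx .$$
By (A1) and (A2) we have $|z_R|+|\partial_tz_R|\le CR$ and $|a\,\partial_y^2z_R|\le C$. Itô's formula for $z_R(t,Y_t)$ therefore gives the pathwise bound
$$\sup_{t\le T}\Big|\int_0^t\frac{\chi_R(Y_s)}{a(s,Y_s)}\,dY_s\Big|\le CR .$$

Now $dZ=a^{-1}dY+\frac12dt$, and $dY=(h-\frac12)a\,dt+\sqrt a\,dB^h$ under $Q_h$. It follows that
$$Z^*\le C_hR+\sup_{t\le T}\Big|\int_0^t\frac{1-\chi_R(Y_s)}{\sqrt{a(s,Y_s)}}\,dB_s^h\Big| .$$
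The last martingale has bracket at most $T/m(R)$. By the exponential martingale inequality, its supremum has $L_p$-norm at most $C\sqrt{pT/m(R)}$. The choice $R=p^{1/4}$ gives (3.4), and the exponential moments follow by series expansion. $\square$

**Lemma 3.4.** *For every $\eta>0$ there is a smooth $g:\mathbb R\to[0,1]$ with $g=0$ on $(-\infty,0]$, $g>0$ on $(0,\infty)$ and $g=1$ on $[\eta,\infty)$ that has the following property. There are bounds $M_n\ge\|g^{(n)}\|_\infty$, $M_0=1$, such that*
$$W(r)=\sum_{n=0}^\infty\frac{2^nM_n}{(2n)!}\,r^{2n}$$
*is entire and $W(2Z^*+c)\in L_p(Q_h)$ for all $c\ge0$, $p<\infty$ and $h\in\Theta$.*

**Proof:** We use the infinite convolution of Hörmander [8], section 1.3. By Lemma 3.3 there are positive numbers $L_j\to\infty$ such that $\ell_j=L_j/(j\nu(j))$ satisfies $\sum_{j\ge1}\ell_j=\eta$. Let $g$ be the distribution function of $\sum_j\ell_jU_j$, where the $U_j$ are independent and uniform on $[0,1]$. It has the stated support and positivity properties.

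The derivative of the density of $\ell_jU_j$ is a measure of total variation $2/\ell_j$. Hence $g$ is smooth and we may take
$$M_n=\prod_{j\le n}\frac2{\ell_j}\le\frac{2^n\,n!\,\nu(n)^n}{L_1\cdots L_n}.$$
Applying (3.4) with exponent $2np$ gives
$$\|(2Z^*+c)^{2n}\|_{L_p(Q_h)}\le\big(Cn/\nu(n)\big)^n,$$
where $C$ depends on $c,p,h$ but not on $n$. Since $n!\,n^n\le(2n)!$, the $n$-th term of $W(2Z^*+c)$ has norm at most $(4C)^n/(L_1\cdots L_n)$. These bounds are summable. As $c$ is arbitrary, $W$ is entire. $\square$

Call a smooth, possibly complex function $u(v,z)$ *admissible* if
$$\partial_vu+\tfrac12\partial_z^2u=0,\qquad u(0,\cdot)=0, \tag{3.5}$$
and if, for all $k$ and $c$, the random variable
$$\sup\{|\partial_z^ku(v,z)|:\ 0\le v\le T/m(0),\ |z|\le2Z^*+c\}$$
has moments of all orders under every $Q_h$. If $u$ is admissible, so is $\partial_zu$. For a smooth function $\gamma$ define
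$$\mathsf E\gamma=\sum_{n\ge0}\frac{(-2)^n\gamma^{(n)}(v)}{(2n)!}z^{2n},\qquad
\mathsf O\gamma=\sum_{n\ge0}\frac{(-2)^n\gamma^{(n)}(v)}{(2n+1)!}z^{2n+1}.$$

**Lemma 3.5.** *Let $\omega\ge0$ and $\gamma(v)=f(v)e^{\omega^2v/2}$, where $f=g$ or $f=1-g$. As power series in $z$, $\mathsf E\gamma$ and $\mathsf O\gamma$ are majorized coefficientwise by*
$$e^{\omega^2v/2}\cosh(\omega z)W(z)\quad\text{and}\quad z\,e^{\omega^2v/2}\cosh(\omega z)W(z),$$
*respectively. For $f=g$ both are admissible.*

**Proof:** Leibniz' rule and $\binom nj\le\binom{2n}{2j}$ give
$$\frac{2^n|\gamma^{(n)}(v)|}{(2n)!}\le e^{\omega^2v/2}\sum_{j+l=n}\frac{2^jM_j}{(2j)!}\,\frac{\omega^{2l}}{(2l)!}.$$
This proves both majorizations.

Termwise application of $\partial_v$ gives the same series as termwise application of $-\frac12\partial_z^2$. Thus all differentiated series converge locally uniformly, and the sums are smooth solutions of the equation in (3.5). For $f=g$ they vanish at $v=0$.

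A power series $\Phi$ with nonnegative coefficients satisfies $\Phi^{(k)}(r)\le k!\,\Phi(r+1)$ for $r\ge0$. The moment conditions now follow from Lemmas 3.3 and 3.4. $\square$

**Lemma 3.6.** *Let $u$ be admissible, $0\le s<t\le T$, and let $\zeta$ be bounded and $\mathcal F_s$-measurable. Then*
$$F=\zeta\,u(A_t-A_s,\ Z_t-Z_s)$$
*has moments of all orders under every $Q_h$ and satisfies $E_h[F\mid\mathcal F_s]=0$. Moreover $E(FV)=0$ for all $V\in\mathcal V$.*

**Proof:** By (3.2), (3.5) and Itô's formula,
$$N_r=u\Big(A_r-A_s,\ Z_r-Z_s+\int_r^th(x)\,dx\Big),\qquad s\le r\le t,$$
is a local $Q_h$-martingale. It is adapted because $h$ is deterministic. Its supremum has all moments by admissibility, so it is a martingale. Since $N_s=u(0,\int_s^th)=0$ and $F=\zeta N_t$, the first assertions follow. In particular $E(FV_T^h)=0$.

For $h=0$ we obtain $F=\int_s^t\zeta\,\partial_zu(A_r-A_s,Z_r-Z_s)\,dZ_r$. The identity $\langle Z,X\rangle_r=r$ yields
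$$E\big(FJ_n(f)\big)=\int_s^tE\Big(\zeta\,\partial_zu(A_r-A_s,Z_r-Z_s)\,J_{n-1}(f(\cdot,r))\Big)\,dr ,$$
where the last iterated integral extends up to time $r$. Since $\partial_zu$ is admissible, induction on $n$ shows that this expression vanishes. $\square$

**Proof of Theorem 3.1:** Apply Lemma 3.6 to $u=\mathsf Eg$ and $\zeta=1$, and call the resulting statistic $F_{s,t}$. Then (3.3) is $F_{0,T}$.

Suppose that $F_{s,t}=0$. Then the continuous martingale $u(A_r-A_s,Z_r-Z_s)$, $s\le r\le t$, vanishes identically. But $Z_r-Z_s$ is a Brownian motion run with a strictly increasing continuous clock, so it has a zero in $(s,t]$ almost surely. At that zero the martingale equals $g(A_r-A_s)>0$, a contradiction.

The statistics belonging to disjoint intervals are orthogonal in $L_2(Q)$ and therefore span an infinite dimensional space. The assertion on $L_p(Q)$ follows from Hölder's inequality. $\square$

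## 4 European options and portfolios of funds

The statistic (3.3) is an exotic claim. In this section we show that the simplest options also lie outside the closed span of the funds.

**Theorem 4.1.** *Assume (A1) and (A2), and let $a$ be independent of time. There is an open dense set of strikes $K\in(0,\infty)$ such that, for both $H=(K-S_T)^+$ and $H=(S_T-K)^+$,*
$$\inf_{V\in\mathcal V}\|H-V\|_{L_p(Q)}>0\qquad\text{for every }p>1 .$$

**Remark 4.2.** The proof gives a null statistic with all moments that is correlated with $H$ under $Q$. By the covariance criterion of [16], these put payoffs are not uniformly minimum variance unbiased estimators of their own expectations. In the Black–Scholes model every bounded statistic has that property, by Lemma 2.3.

**Proof of Theorem 4.1:** The generator $L=\frac12a(\partial_y^2-\partial_y)$ of $Y$ is symmetric with respect to $\mu(dy)=e^{-y}a(y)^{-1}dy$. We use two standard facts on linear diffusions, see Itô and McKean [10], section 4.11. The transition operators $P_r$ form a self-adjoint contraction semigroup on $L_2(\mu)$, whose generator extends $L$ on $C_c^\infty$. For $s>0$ the variable $Y_s$ has a positive continuous $\mu$-density $p_s$. Norms and inner products without index refer to $L_2(\mu)$.

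Put $s=T/2$ and fix a nonnegative $\psi_0\in C_c^\infty(\mathbb R)$ with $\|\psi_0\|=1$. Define
$$c=\int\frac{\psi_0^2}{2a}\,d\mu>0,\qquad z(y)=\int_0^y\frac{dx}{a(x)},\qquad b=\frac12\Big(1+\frac{a'}a\Big).$$
The function $b$ is bounded. Choose $0<t<T/2$ with $t\|b\|_\infty^2\le2c$, and write $\hat A=A_{s+t}-A_s$ and $\hat Z=Z_{s+t}-Z_s$. Itô's formula gives
$$\hat Z=z(Y_{s+t})-z(Y_s)+\int_s^{s+t}b(Y_r)\,dr. \tag{4.1}$$

For $\omega>0$ introduce the bounded variable $\zeta_\omega=e^{i\omega z(Y_s)}\psi_0(Y_s)/p_s(Y_s)$. For $f\in L_2(\mu)$ we have
$$E\big(|\zeta_\omega|\,|f(Y_{s+t})|^2\big)=\int|f|^2P_t\psi_0\,d\mu\le\|\psi_0\|_\infty\|f\|^2.$$
Hence, for $G\in L_2(Q)$, the complex measure $E(\zeta_\omega G;\,Y_{s+t}\in\cdot)$ has a $\mu$-density $D_\omega G$, and the Cauchy–Schwarz inequality gives
$$\|D_\omega G\|\le C\|G\|_{L_2(Q)} \tag{4.2}$$
with $C$ independent of $\omega$.

*Step 1: a lower bound.* Let $e_\omega(v,z)=\exp(i\omega z+\omega^2v/2)$. By (4.1), symmetry and the Feynman–Kac formula for bounded potentials,
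$$D_\omega e_\omega(\hat A,\hat Z)=e^{i\omega z(\cdot)}\psi_t,\qquad
\psi_r=e^{r(\mathsf H+i\omega b)}\psi_0,\qquad \mathsf H=L+\frac{\omega^2}{2a}.$$
The operator $\mathsf H$ is self-adjoint. Since $\psi_0$ belongs to its domain, $r\mapsto\psi_r$ is continuously differentiable in $L_2(\mu)$ and continuous in the graph norm.

As long as $\psi_r\neq0$, the quotient $\Lambda(r)=\langle\mathsf H\psi_r,\psi_r\rangle/\|\psi_r\|^2$ equals $\frac d{dr}\log\|\psi_r\|$. Its derivative satisfies
$$\Lambda'=\frac{2\|(\mathsf H-\Lambda)\psi_r\|^2+2\operatorname{Re}\langle(\mathsf H-\Lambda)\psi_r,\,i\omega b\psi_r\rangle}{\|\psi_r\|^2}\ge-\frac{\omega^2\|b\|_\infty^2}2 .$$
Moreover $\Lambda(0)=c\omega^2+\langle L\psi_0,\psi_0\rangle$. Integrating twice shows that $\psi_r$ never vanishes. By the choice of $t$ it also gives
$$\|D_\omega e_\omega(\hat A,\hat Z)\|=\|\psi_t\|\ge c_1\exp(ct\omega^2/2), \tag{4.3}$$
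where $c_1>0$ does not depend on $\omega$.

*Step 2: a null statistic correlated with the price.* Take $g$ from Lemma 3.4 with $\eta=ct/4$. For $\gamma_\omega(v)=e^{\omega^2v/2}$ we have $e_\omega=(\mathsf E+i\omega\mathsf O)\gamma_\omega$. Therefore
$$e_\omega=u_\omega+w_\omega,\qquad u_\omega=(\mathsf E+i\omega\mathsf O)(g\gamma_\omega),\qquad w_\omega=(\mathsf E+i\omega\mathsf O)\big((1-g)\gamma_\omega\big).$$
By Lemma 3.5, $u_\omega$ is admissible. The function $w_\omega$ vanishes for $v\ge\eta$, so the same lemma gives
$$|w_\omega(v,z)|\le e^{\eta\omega^2/2+2\omega|z|}\,W(z)\le e^{3\eta\omega^2/2}\,e^{z^2/\eta}\,W(z).$$
Together with (4.2) and Lemmas 3.3 and 3.4 this yields
$$\|D_\omega w_\omega(\hat A,\hat Z)\|\le C\exp(3ct\omega^2/8).$$

Comparison with (4.3) shows that $D_\omega u_\omega(\hat A,\hat Z)\ne0$ for large $\omega$. Fix such an $\omega$. Let $F$ be the real or the imaginary part of $\zeta_\omega u_\omega(\hat A,\hat Z)$, chosen so that $E(F;\,Y_{s+t}\in\cdot)$ has a nonzero density $q\in L_2(\mu)$. By Lemma 3.6, $F$ has all moments and annihilates $\mathcal V$.

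*Step 3: the strikes.* Put $\tau=T-s-t>0$. By the Markov property, $E(F;\,Y_T\in\cdot)$ has density $P_\tau q$. The function
$$\pi(K)=E\big(F(K-S_T)^+\big)$$
is continuous, and its second distributional derivative is $E(F;\,S_T\in\cdot)$.

Suppose that $\pi$ vanishes on an open interval. Then $P_\tau q$ vanishes on an open interval $I$. Since $L$ is local, so does $L^nP_\tau q$ for every $n$. The map $r\mapsto P_rq$ is analytic on $(0,\infty)$, and hence $P_rq=0$ on $I$ for all $r>0$.

We now use spatial unique continuation, see Saut and Scheurer [19]. It states that an $L_2(H^2_{\rm loc})$ solution of a second order parabolic equation on a connected cylinder, with $C^1$ leading coefficients and locally bounded lower order coefficients, vanishes identically if it vanishes on a fixed nonempty open set at all times. Thus $P_rq=0$ for all $r>0$, which contradicts $q\ne0$.

Consequently $\{\pi\ne0\}$ is open and dense. Since $S_T-K\in\mathcal V$, both options satisfy $E(FH)=\pi(K)$. For every $V\in\mathcal V$, Hölder's inequality gives
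$$\|H-V\|_{L_p(Q)}\ge|\pi(K)|\big/\|F\|_{L_{p/(p-1)}(Q)} .\qquad\square$$

## 5 Bounded volatility and changes of measure

The models of section 3 have unbounded volatility, and their null statistics were not shown to be bounded. In [12] the Itô type models have uniformly bounded integrated variance, and completeness is tested on strictly positive statistics. The equivalence fails under these restrictions as well.

**Theorem 5.1.** *Let $T>0$ and $0<\varepsilon<1$. Each of the following classes contains a complete market, generating the filtration of $B$, whose regression experiment is not boundedly complete.*

*(a) One asset with a predictable, path dependent volatility taking values in $\{1,1+\varepsilon\}$.*

*(b) Two assets with $dS^i_t=S^i_t\,\sigma_i(t,Y_t)\,dB^i_t$, where $Y^i=\log S^i$ and $Y_0=0$. Here $\sigma_i\in C^\infty([0,T]\times\mathbb R^2)$, and $\sigma_i-1$ and its derivatives up to any prescribed finite order are bounded by $\varepsilon$.*

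**Corollary 5.2.** *In these markets there is a probability measure $Q^*$, with $dQ^*/dQ$ bounded above and away from zero, that is not a martingale measure although*
$$E_{Q^*}V_t^h=1\qquad\text{for all }h\in\Theta,\ t\le T .$$
*The span of the funds is not dense even in $L_1(Q)$.*

**Proof:** Let $F\ne0$ be a bounded null statistic and put $dQ^*/dQ=1+F/(2\|F\|_\infty)$. The displayed identity follows by using $h1_{[0,t]}$. Since $Q^*\ne Q$ and the market is complete, $Q^*$ is not a martingale measure. Finally, $F$ defines a nonzero continuous functional on $L_1(Q)$ that annihilates the funds. $\square$

Both parts of the theorem use an infinite product over time intervals accumulating at zero. Each factor equals one with high probability, but its conditional mean is deterministic and almost zero under every $Q_h$. Thus a factor must occasionally be very large. Whenever this happens the volatility rises, and the next factor becomes small enough to keep the product bounded.

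We write $G_v\varphi$ for the convolution of $\varphi$ with $N(0,v)$, where $G_0\varphi=\varphi$.

**Proof of Theorem 5.1 (a):** Put $t_k=2^{-k}T$ and $I_k=(t_{k+1},t_k]$ for $k\ge0$, so that larger indices mean earlier times. Let $\xi_k=|I_k|^{-1/2}(B_{t_k}-B_{t_{k+1}})$, $\rho=1/(1+\varepsilon)$ and $p_k=2^{-k-1}$. Define
$$C_k=\bigcup_{j\in\mathbb Z}[j\ell_k,(j+p_k)\ell_k),\qquad\varphi_k=1-p_k^{-1}1_{C_k}.$$
The function $\varphi_k$ is periodic with mean zero. Its Fourier expansion shows that we can choose $\ell_k>0$ so small that
$$\|G_{1-\rho^2}\varphi_k\|_\infty\le p_{k+1}.$$
Then also $\|G_1\varphi_k\|_\infty\le p_{k+1}$, which implies $Q(\xi_k\in C_k)\le2p_k$.

Put $e_k=1_{C_k}(\xi_k)$ and $\sigma=1+\varepsilon e_{k+1}$ on $I_k$. Since $\sigma$ can be recovered from $\langle X\rangle$, the price generates the filtration of $B$, and the market is complete. Define
$$\Psi_k=\begin{cases}\varphi_k(\xi_k),&e_{k+1}=0,\\ (G_{1-\rho^2}\varphi_k)(\rho\xi_k),&e_{k+1}=1.\end{cases}$$

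Let $\theta_k=|I_k|^{-1/2}\int_{I_k}h\,dt$. Under $Q_h$ and given $\mathcal F_{t_{k+1}}$, the law of $\xi_k$ is $N(\theta_k,1)$ in the first case and $N(\theta_k/\rho,1)$ in the second. In both cases
$$E_h[\Psi_k\mid\mathcal F_{t_{k+1}}]=G_1\varphi_k(\theta_k).$$
Successive conditioning gives $|E_h\prod_{k\le n}\Psi_k|\le\prod_{k\le n}p_{k+1}\to0$.

On the other hand $|\Psi_k|\le p_{k+1}^{e_{k+1}}p_k^{-e_k}$, so all partial products are bounded by $1/p_0$. By the Borel–Cantelli lemma they are eventually constant. Their limit $F$ is a bounded null statistic, by dominated convergence. It equals one if all $e_k$ vanish, and by independence this event has positive probability. $\square$

**Proof of Theorem 5.1 (b):** The price of one asset will store the event that raises the volatility of the other.

*Step 1: the model.* Put $t_0=\min\{T,1/4\}$, $t_k=2^{-k}t_0$ and $I_k=(t_{k+1},t_k]$. On $I_k$ call asset $1$ *active* if $k$ is even and asset $2$ active if $k$ is odd. The other asset is *passive*. Their indices are denoted by $i=i(k)$ and $j=j(k)$.

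Let $|x|_\circ$ be the distance from $x$ to $2\pi\mathbb Z$. Choose a smooth $2\pi$-periodic $\kappa:\mathbb R\to[0,1]$ with $\kappa(x)=0$ for $|x|_\circ\le1$ and $\kappa(x)=1$ for $|x-\pi|_\circ\le1$. Choose also a nonzero $\beta\in C_c^\infty((1/2,1))$ with $0\le\beta\le1$. For $t\in I_k$ define
$$\sigma_i(t,y)=1+\varepsilon_0\,2^{-k^2}\beta(t/t_k)\,\kappa(y_j),\qquad\sigma_j(t,y)=1,$$
and let both volatilities equal one at all other times.

Since $2^{-k^2}t_k^{-n}\to0$ for every $n$, these functions are smooth up to $t=0$. The required bounds hold for small $\varepsilon_0\in(0,1)$. The equation for $Y$ has a unique strong solution, and the volatility matrix is invertible. Hence the prices generate the filtration of $B$, and the market is complete.

*Step 2: the factors.* Put
$$Z_k=\int_{I_k}\frac{dB^i_t}{\sigma_i(t,Y_t)},\qquad D_k=\int_{I_k}\big(1-\sigma_i(t,Y_t)^{-2}\big)\,dt .$$
If $\kappa(Y^j)=0$ throughout $I_k$, then $D_k=0$. If $\kappa(Y^j)=1$ throughout $I_k$, then $D_k$ equals a deterministic number $v_k$. There is a $c>0$ with
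$$c\,2^{-k^2-k}\le v_k\le|I_k|.$$

Let $r_k=2^{-k/4}/40$, so that $\sum_kr_k<1/4$, and let $J=\{x:|x-\pi|_\circ\le1/4\}$. For $N>1$ put $N_k=\lceil N^{(3/2)^k}\rceil$. Lemma A.1 provides $2\pi$-periodic functions $\varphi_k$ with $\|\varphi_k\|_\infty\le C_0^{N_k}$ whose Fourier coefficients of order $|n|\le N_k$ vanish. They equal one on $\{|x|_\circ\le r_k\}$ and zero outside the union of this set with $J$. Consequently
$$\delta_k:=\|G_{v_k}\varphi_k\|_\infty\le\frac{2C_0^{N_k}}{v_kN_k}\,e^{-v_kN_k^2/2}.$$
We have $N_0+\dots+N_{k+1}\le2(k+2)N_k^{3/2}$, while $\inf_k v_kN_k^{1/2}/(k+2)\to\infty$ as $N\to\infty$. Hence $N$ can be fixed so that
$$\delta_k\le C_0^{-(N_0+\dots+N_{k+1})}\qquad\text{for all }k. \tag{5.1}$$

Define
$$\Gamma_k=\Big\{\sup_{t\in I_k}|B^j_t-B^j_{t_{k+1}}|\le r_k\Big\},\qquad\Psi_k=1_{\Gamma_k}\,(G_{D_k}\varphi_k)(Z_k).$$
Then $|\Psi_k|\le C_0^{N_k}$.

Under $Q_h$, the increments of $B^j$ on $I_k$ have the deterministic drift $h_j$ and are independent of $\mathcal F_{t_{k+1}}$. Given these increments and $\mathcal F_{t_{k+1}}$, the path of $\sigma_i$ on $I_k$ is known. The variable $Z_k$ is then normal with mean $\int_{I_k}h_i\,dt$ and variance $|I_k|-D_k$. Therefore
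$$E_h[\Psi_k\mid\mathcal F_{t_{k+1}}]=Q_h(\Gamma_k)\,(G_{|I_k|}\varphi_k)\Big(\int_{I_k}h_i\,dt\Big). \tag{5.2}$$
This is a deterministic number of modulus at most $\delta_k$.

*Step 3: boundedness of the product.* Let $\Delta_k$ be the increment of the active Brownian motion over $I_k$. Call $k$ *regular* if $\Gamma_k$ occurs and $|\Delta_k|_\circ\le r_k$. Under $Q$ these events are independent and have positive probabilities, and the probabilities of their complements are summable. Almost surely only finitely many indices are irregular, and with positive probability none is.

Suppose that all indices larger than $k$ are regular and that $\Gamma_k$ occurs. We claim that both volatilities equal one on $[0,t_k]$. By continuity of $Y$ this is true near time zero. Suppose it is true up to $t_{l+1}$ for some $l\ge k$. Then throughout $I_l$ the passive asset satisfies
$$|Y^{j(l)}_t|_\circ\le\sum_{n\ge l}r_n+\frac{t_0}2<1,$$
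so it is true up to $t_l$. This proves the claim. It follows that $\Psi_k=\varphi_k(\Delta_k)$, which equals one if $k$ is regular as well.

Thus the products $F_l=\prod_{k\ge l}\Psi_k$ are almost surely well defined. We show that
$$|F_l|\le C_0^{N_l}. \tag{5.3}$$
This is clear if no index larger than $l$ is irregular. Otherwise let $n>l$ be the largest irregular index. We may assume that $\Psi_n\Psi_{n-1}\ne0$. Then $\Gamma_n$ and $\Gamma_{n-1}$ occur, and $\Psi_n=\varphi_n(\Delta_n)$. Since $n$ is irregular, $\Delta_n\in J$.

Asset $i(n)$ is passive on $I_{n-1}$. Throughout that interval it satisfies
$$|Y_t^{i(n)}-\pi|_\circ\le\frac14+\sum_kr_k+\frac{t_0}2<1 .$$
Hence $D_{n-1}=v_{n-1}$ and $|\Psi_{n-1}|\le\delta_{n-1}$. By (5.1),
$$|F_l|\le\delta_{n-1}\,C_0^{N_0+\dots+N_n}\le1,$$
which proves (5.3).

*Step 4: the expectations.* The statistic $F=F_0$ is bounded and equals one with positive probability. For every $l$ we have $F=\Psi_0\cdots\Psi_l\,F_{l+1}$, where $F_{l+1}$ is $\mathcal F_{t_{l+1}}$-measurable. Successive use of (5.2), followed by (5.3) and (5.1), gives
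$$|E_hF|\le\delta_0\cdots\delta_l\,C_0^{N_{l+1}}\le C_0^{-N_l}\longrightarrow0 .$$
Thus $F$ is a nonzero bounded null statistic. $\square$

**Remark 5.3.** Two questions remain open. We do not know whether the experiments of section 3 are boundedly complete. Nor do we know whether the regression experiment of a single asset is always complete when its local volatility is bounded above and away from zero.

## A Appendix

**Lemma A.1.** *There is a constant $C_0\ge2$ with the following property. For every integer $N\ge1$ and every $0<r\le1$ there is a real $2\pi$-periodic Borel function $\varphi$ with $\|\varphi\|_\infty\le C_0^N$ whose Fourier coefficients of order $|n|\le N$ vanish. It equals one on $\{|x|_\circ\le r\}$ and zero outside $\{|x|_\circ\le r\}\cup\{|x-\pi|_\circ\le1/4\}$.*

**Proof:** Let $P$ be a real trigonometric polynomial of degree at most $N$. Put $J_0=[\pi-\frac14,\pi+\frac14]$ and $\delta=1/(4N+2)$. For $x_0\in[\pi-\frac14,\pi-\frac14+\delta]$ the points $x_j=x_0+j\delta$, $0\le j\le2N$, lie in $J_0$. They satisfy $|e^{ix_j}-e^{ix_l}|\ge2|j-l|\delta/\pi$.

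The function $e^{iNx}P(x)$ is a polynomial of degree at most $2N$ in $e^{ix}$. Lagrange interpolation gives
$$\|P\|_\infty\le\Big(\frac\pi\delta\Big)^{2N}\sum_{j=0}^{2N}\frac{|P(x_j)|}{j!\,(2N-j)!}\le\frac{(2\pi/\delta)^{2N}}{(2N)!}\sum_{j=0}^{2N}|P(x_j)| .$$
Average over $x_0$ and use $(2N)!\ge(2N/e)^{2N}$. With an absolute constant $C_0\ge2$ we obtain
$$\Big|\int_{-r}^rP\,dx\Big|\le C_0^N\int_{J_0}|P|\,dx .$$
By the Hahn–Banach theorem there is a function $w$ on $J_0$ with $|w|\le C_0^N$ such that $\int_{J_0}Pw\,dx=\int_{-r}^rP\,dx$ for all these $P$. The periodic extension of $1_{[-r,r]}-w1_{J_0}$ has the required properties. $\square$
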